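# Interpolation Learning With the Smallest ReLU Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the smallest ReLU network interpolating a noisy sample, with arbitrary real weights, overfits in a tempered way. Size can be the number of neurons, over all architectures, or the number of edges, over all architectures of a given growing and subpolynomial depth. For any label noise, and under a mild condition on the instances, the error converges to that of the nearest neighbor rule. The proof determines the leading constant in the capacity of ReLU networks: $n$ neurons hold $n^3/6$ bits, and $W$ edges at such a depth $D$ hold $\frac12WD\log_2W$ bits.

## 1 Introduction

We study the learning rule that returns the smallest ReLU network classifying every training example correctly. When the labels come from a small network, VC theory shows that this rule learns. When they are noisy, the rule must memorize the noise, and the VC dimension of the selected architecture grows with the sample size $m$. *Is the resulting overfitting benign, tempered or catastrophic*, in the sense of [MSA+22]? Does the answer depend on the noise, or on how we break ties among the continuum of smallest networks?

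Manoj and Srebro [MS23] answered the corresponding question for programs. Against a competitor with error $\alpha$, the shortest interpolating program has limiting error at most
$$\ell_{\mathsf{ag}}(\alpha)=1-2^{-H(\alpha)},$$
and under random label noise of rate $\alpha$ its error tends to $2\alpha(1-\alpha)$. They raised the case of the smallest neural network, which their analysis does not reach. Minimality alone guarantees nothing, since some description languages overfit catastrophically [ZS25]. Harel et al. [HHV+24] obtained the same two curves for fully connected networks with *binary weights and threshold activations*. Such a network is essentially a string with one bit per weight, so its size is still a description length. For ReLU networks, tempered overfitting has mostly been studied for shallow models with a norm-based bias [KYS23, JVS24].

With real weights, size is no longer a description length. One weight can store many bits, which later layers extract [BMM98, VYS22], and the resulting capacity has been determined only up to constant factors [GJ95, BHLM19]. This is not enough. A factor $C$ between what a network can be made to store and what it might store turns the guarantee into $1-2^{-CH(\alpha)}$. The difficulty is real: interpolating networks within a constant factor of the smallest can be worse than random guessing (Section 6).

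We close this gap for two measures of size, and conclude that every smallest interpolating network behaves like a sampler from the conditional distribution of the label. Its error tends to the Cover–Hart limit [CH67], which is at most twice the Bayes error. No teacher network or noise model is needed. We also give agnostic finite sample guarantees. For neurons the architecture is unrestricted. For edges we need depth $m^{o(1)}$, so the edge count with no depth limit, which is the version formulated in [MS23], remains open.

As in [MS23], we treat the size of the interpolator separately from the generalization of small predictors. Section 3 builds small interpolating networks. Section 4 bounds the number of labelings that networks of that size can produce, with the same leading constant. Section 5 turns the match into learning guarantees.

**Notation.** Logarithms are binary, and $O(\cdot)$ hides absolute constants. We write $H(\alpha)$ and $\mathrm{KL}(\alpha\|\beta)$ for the entropy and divergence of Bernoulli variables, $[z]_+=\max(z,0)$, and $\mathsf{saw}(z)$ for the distance from $z$ to the nearest integer. For a class $\mathcal F$ of classifiers, $\Pi_{\mathcal F}(M)$ is the largest number of labelings it induces on $M$ points.

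## 2 Formal Setup and Main Results

The sample $S$ consists of $m\ge2$ i.i.d. examples $(x_i,y_i)$ from a distribution $\mathcal D$ on $\mathbb R^d\times\{0,1\}$. The error of a classifier is $L(f)=\Pr[f(X)\ne Y]$. Let $\eta(x)=\Pr[Y=1\mid X=x]$ and let $L^\star$ be the Bayes error. The limiting error of the nearest neighbor rule [CH67] is
$$L_{\mathsf{NN}}=\mathbb E[2\eta(X)(1-\eta(X))],\qquad L^\star\le L_{\mathsf{NN}}\le2L^\star(1-L^\star).$$

A *network* is a directed acyclic graph with $d$ input nodes. Its other nodes are *neurons*, and one of them, with no outgoing edges, is the output. Neuron $v$ computes $g_v=b_v+\sum_{u\to v}w_{uv}a_u$, where $a_u$ is a coordinate of $x$ if $u$ is an input and $a_u=[g_u]_+$ otherwise. Weights and biases are arbitrary reals. The network computes the function $g_{\rm out}$ and defines the classifier $\mathbb 1\{g_{\rm out}>0\}$. Its *depth* is the number of edges on its longest directed path. We consider two learning rules:

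- $\mathsf{MinNeurons}(S)$ returns an interpolating network with the fewest neurons.
- $\mathsf{MinEdges}_D(S)$, for $D\ge2$, returns an interpolating network of depth at most $D$ with the fewest edges.

Our guarantees hold simultaneously for all minimizers. The following quantity plays the role of the disambiguation prefix length of [MS23].

**Definition.** The **spread** $\Delta(S)$ is the largest Euclidean distance between instances of $S$ divided by the smallest nonzero one, or $1$ if all instances coincide. If some instance appears with both labels, we set $\Delta(S)=\infty$.

A *reference* is a function $q:\mathbb R^d\to[0,1]$ that is either computed by a network, or equals $\alpha+(1-2\alpha)h$ for a network classifier $h$ and some $\alpha\in[0,1]$. We write $q(1|x)=q(x)$ and $q(0|x)=1-q(x)$, and likewise for $\eta$. The size $|q|$ of the underlying network is counted in neurons for $\mathsf{MinNeurons}$. For $\mathsf{MinEdges}_D$ it is counted in edges, and that network must have depth at most $D/2$. Given $q$ and a number $\Delta\ge1$, put
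$$
\varepsilon=\begin{cases}
m^{-1/36}+\dfrac{|q|+d+\log\Delta}{m^{1/3}}&\text{for }\mathsf{MinNeurons},\\[3mm]
\dfrac{\log(m\Delta)}{D\log m}+\sqrt{\dfrac{\log D}{\log m}}+\dfrac{(|q|+d)D\log m}{m}&\text{for }\mathsf{MinEdges}_D.
\end{cases}\tag{2.1}
$$

**Theorem 2.1 (Agnostic).** *Fix either rule, any $\mathcal D$, any $\Delta\ge1$ and any network classifier $h$, and define $\varepsilon$ with $q=h$. With probability at least $1-O(1/m)-\Pr[\Delta(S)>\Delta]$, every minimizer $f$ satisfies*
$$L(f)\le\ell_{\mathsf{ag}}(L(h))+O(\varepsilon).$$

When a reference approximates $\eta$, we can describe the predictor much more precisely.

**Theorem 2.2 (Posterior Sampling).** *Fix either rule, any $\mathcal D$, any $\Delta\ge1$, any reference $q$ and any measurable test $\varphi:\mathbb R^d\times\{0,1\}\to[-1,1]$. Let $\kappa=\mathbb E\,\mathrm{KL}(\eta(X)\|q(X))$. With probability at least $1-O(1/m)-\Pr[\Delta(S)>\Delta]$, every minimizer $f$ satisfies*
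$$\big|\mathbb E\,\varphi(X,f(X))-\mathbb E\,\varphi(X,Y)\big|\le O(\sqrt{\kappa+\varepsilon}).$$
*In particular, the test $\varphi(x,y)=\eta(1-y|x)$ gives $|L(f)-L_{\mathsf{NN}}|\le O(\sqrt{\kappa+\varepsilon})$.*

Random label noise added to a teacher network is the case $\kappa=0$ and $L_{\mathsf{NN}}=2L^\star(1-L^\star)$. In the limit, no assumption on the labels is needed.

**Corollary 2.3.** *Suppose $X$ has a bounded density and $\mathbb E\|X\|<\infty$, and let $\eta$ be any measurable function. Let $f$ be any output of $\mathsf{MinNeurons}$, or of $\mathsf{MinEdges}_D$ with $D\to\infty$ and $D=m^{o(1)}$. As $m\to\infty$, in probability, $\mathbb E\varphi(X,f(X))\to\mathbb E\varphi(X,Y)$ for each test $\varphi$, and so*
$$L(f)\to L_{\mathsf{NN}}\le2L^\star(1-L^\star).$$
*The minimal numbers $n$ of neurons and $W$ of edges satisfy, in probability,*
$$\frac{n^3}{6m}\to H(Y|X),\qquad\frac{WD\log m}{2m}\to H(Y|X).$$
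*For a fixed depth $D$, we have $|L(f)-L_{\mathsf{NN}}|\le O(D^{-1/2})$ with probability tending to one.*

The matching bounds behind these results also give the leading constant of the VC dimension.

**Corollary 2.4.** *Fix $d$. Networks with at most $n$ neurons have VC dimension $(\frac16+o(1))n^3$. If $D\to\infty$ and $D=W^{o(1)}$, networks with at most $W$ edges and depth at most $D$ have VC dimension $(\frac12+o(1))WD\log W$.*

**Bounding the spread.** Under the assumptions of Corollary 2.3, a given pair of instances is within distance $m^{-3}$ with probability at most $C_{\mathcal D}m^{-3}$. A given instance has norm above $m^2$ with probability at most $C_{\mathcal D}m^{-2}$. Hence $\Delta(S)\le2m^5$ with probability tending to one, and this is our only use of those assumptions. On the Boolean cube, every sample that can be interpolated has $\Delta(S)\le\sqrt d$.

Theorems 2.1 and 2.2 are trivial when $\varepsilon$ exceeds a constant. **From now on we assume that $\varepsilon$ is below a small absolute constant.** Then $m$ is large and $m^{-1/36}=O(\varepsilon)$. For $\mathsf{MinEdges}_D$ we also have $1/\varepsilon\le D\le m^{0.01}$ and $\varepsilon\ge(\log m)^{-1/2}$.

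## 3 Constructing a Small Interpolating Network

The code length of the labels under a reference $q$ is $K_S(q)=\sum_i-\log q(y_i|x_i)$. In this section we interpolate any sample with a network whose capacity is essentially $K_S(q)$.

**Overview and Intuition: How can a few real weights fit many noisy labels?**

One ReLU reflects an interval about its midpoint, so $t$ of them compute a sawtooth with $2^t$ pieces [Tel16]. Explicitly, for $0\le z\le2^{t-1}$,
$$v_k=\Big[z-2\sum_{k'<k}v_{k'}-2^{t-1-k}\Big]_+\quad(1\le k\le t)\qquad\Longrightarrow\qquad z-2\sum_kv_k=\mathsf{saw}(z).\tag{3.1}$$
Indeed, step $k$ reflects the current value about $2^{t-1-k}$. This halves its range and preserves its distance to the integers.

Give each instance a random vector $\lambda(x)$, and predict $1$ when $2\,\mathsf{saw}\langle\theta,\lambda(x)\rangle<q(x)$. Each integer vector $\theta$ then acts like a fresh draw of the labels from $q$. As with the seeds in [MS23], some $\theta$ fits once there are enough candidates. With $t$ reflections, each coordinate of $\theta$ is worth about $t$ bits. We split the sample into buckets, each with its own $\theta$ and all sharing one source of random vectors, so that this source is cheap.

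When counting edges, we spend nearly all of them on one dense layer holding the vectors $\theta$, and spend the depth on folding. When counting neurons, a division into storing neurons and folding neurons would lose a constant factor. We therefore let each neuron play three roles, depending on the input: it can emit a coordinate of $\lambda$, read a stored vector, or fold. The $j$ weights entering neuron $j$ are followed by $n-j$ reflections, for a total of $\sum_jj(n-j)\approx n^3/6$ bits.

**Formal Results.**

**Theorem 3.1.** *Let $S$ be any sample of size $m$ with $\Delta(S)\le\Delta$, let $q$ be a reference, and let $K=\min(m,K_S(q))$. With the respective $\varepsilon$ from (2.1), $S$ is interpolated by*

*(a) a network with at most $(6K+O(\varepsilon m))^{1/3}$ neurons;*

*(b) a network of depth at most $D$ with at most $(2K+O(\varepsilon m))/(D\log m)$ edges.*

Only values on the sample matter here. A *signal* is a function on the sample instances that is an affine combination of the inputs and of the neurons built so far. Lemma A.1 in the Appendix supplies three standard tools:

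- Thresholding a signal, or multiplying it by a $\{0,1\}$-valued signal, costs $O(1)$ neurons.
- A *table of size $p$*, meaning a step function of a signal with $p$ pieces, costs $O(\sqrt p)$ neurons, $O(p)$ edges and depth $O(1)$.
- There is an affine function $\xi$ that maps the instances into $[0,m^3\Delta]$, with distinct instances at least $1$ apart.

Set $r=\lceil m^{1/18}\rceil$. The next lemma is common to both constructions.

**Lemma 3.2.** *Suppose $S$ has at most $m$ points, with distinct instances, and $q$ takes values in $[1/r,1-1/r]$. Let a finite list of buckets $B$ be given, with integers $0\le t_B\le t$ such that*
$$\sum_B(r-1)(t_B-3\log m)\ge K_S(q).\tag{3.2}$$
*Then there are an assignment $B(x)$ of instances to buckets by intervals of $\xi$, vectors $\theta_B\in\mathbb Z_{\ge0}^r$, and signals $\lambda_1,\dots,\lambda_r\ge0$ such that $z(x)=\langle\theta_{B(x)},\lambda(x)\rangle$ satisfies $z(x)\le2^{t_{B(x)}-1}$ and*
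$$q(x_i)-2\,\mathsf{saw}(z(x_i))\ \text{ is positive if }y_i=1\text{ and negative if }y_i=0.\tag{3.3}$$
*The $\lambda_j$ are computed from $\xi$ by $19$ parallel evaluations of $\mathsf{saw}$ on $[0,m^3\Delta]$, followed by $19r$ parallel tables of size $4r^3t$.*

*Proof.* Call $-\log q(y_i|x_i)$ the charge of point $i$. It lies between $1/r$ and $\log m$. Sort the points by $\xi$ and fill the buckets in order, adding points to $B$ as long as its total charge stays at most $(r-1)(t_B-2\log m)$. If points were left over, each bucket would have charge above $(r-1)(t_B-3\log m)$, contradicting (3.2). Each bucket receives at most $r^2t$ points.

Let $p=4r^3t$ and cut $[0,\frac12]$ into $p$ equal intervals. For $\omega\in[0,1]$, the fingerprint of $x$ is the interval containing $\mathsf{saw}(\omega\xi(x))$. If $x\ne x'$ have the same fingerprint, then $\mathsf{saw}(\omega a)\le1/(2p)$ for $a=|\xi(x)-\xi(x')|$ or for $a=\xi(x)+\xi(x')$. Both numbers are at least $1$, so for uniform $\omega$ each event has probability at most $2/p$. A given point therefore shares its fingerprint with another point of its bucket with probability at most $1/r$. Since $mr^{-19}<1$, there are $19$ fingerprints $c_1,\dots,c_{19}$ such that every point is unique within its bucket under at least one of them.

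As in tabulation hashing [Sie04], let $T(j,k,c)$ be independent and uniform on $[0,1]$, and set
$$\lambda_j(x)=\sum_{k=1}^{19}T(j,k,c_k(x)).$$
Within a bucket, each $\lambda_j(x)$ has a summand that appears in no other. So the vectors $\lambda(x)\bmod1$ in a bucket are independent and uniform on $(\mathbb R/\mathbb Z)^r$.

Fix a nonempty bucket, so that $2^{t_B}\ge m^2$. Consider the candidates $\theta\in\{1\}\times\{0,\dots,Q-1\}^{r-1}$ with $Q=\lceil2^{t_B}/m\rceil$. Each satisfies $\langle\theta,\lambda\rangle\le19r2^{t_B}/m\le2^{t_B-1}$. Two distinct candidates are linearly independent, so $\lambda\mapsto(\langle\theta,\lambda\rangle,\langle\theta',\lambda\rangle)$ is a surjective homomorphism of tori and preserves the uniform measure. The events "$\theta$ satisfies (3.3) on the bucket" are thus pairwise independent, each with probability $2^{-\text{charge}}$. The expected number that occur is at least
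$$Q^{r-1}2^{-(r-1)(t_B-2\log m)}\ge m^{r-1}\ge m^2.$$
By Chebyshev's inequality, the probability that none occurs is at most $m^{-2}$. A union bound over the at most $m$ nonempty buckets gives a suitable $T$. For empty buckets take $\theta_B=0$. ∎

*Proof of Theorem 3.1.* Remove repeated examples. If $K_S(q)>m$, replace $q$ by the constant $\frac12$. Then replace $q$ by $1/r+(1-2/r)q$. This multiplies each $q(y|x)$ by at least $1-2/r$, so now $K_S(q)\le K+O(m/r)$. We begin with the simpler part.

**(b) Edges.** Take $b$ row neurons, divided into $b/r$ groups of size $r$, and $b$ column neurons. There is one bucket for each pair $(g,l)$ of a group and a column, and all buckets have the same $t_B=t$. Let $(g^*,l^*)$ be the bucket of the current instance. Four tables of size $b^2/r$ compute $g^*$, $l^*$ and their squares from $\xi$. For a large constant $C$, define
$$u_{g,j}=[\lambda_j-C(g-g^*)^2]_+,\qquad u'_l=\Big[\sum_{g,j}(\theta_{(g,l)})_j\,u_{g,j}-C(l-l^*)^2\Big]_+.$$
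Only group $g^*$ and column $l^*$ can be nonzero, so $\sum_lu'_l=z$. This stage uses $b^2+O(b)$ edges. We then compute $\mathsf{saw}(z)$ and output $q-2\,\mathsf{saw}(z)$.

By Lemma A.1(iii), two layers with $O(2^a)$ edges perform $a$ reflections. For the fingerprints we use $a=\lfloor\frac12\log m\rfloor$, at a cost of $O(D\sqrt m)$ edges. Apart from the reference, which runs in parallel, everything except the final sawtooth then has depth $D_0=O(\log(m\Delta)/\log m)=O(\varepsilon D)$. For the final sawtooth take
$$a=\Big\lfloor\log\frac{m}{D^3\log m}\Big\rfloor,\qquad t=a\Big\lfloor\frac{D-D_0}2\Big\rfloor.$$
It uses $O(m/(D^2\log m))$ edges, and $t-3\log m\ge(\frac12-O(\varepsilon))D\log m$. So (3.2) holds for a multiple $b$ of $r$ with $b^2\le(2K+O(\varepsilon m))/(D\log m)$. The number of edges beyond these $b^2$ is
$$|q|+O\Big(d+b+\frac{b^2}r+r^4t+D\sqrt m+\frac m{D^2\log m}\Big)=O\Big(\frac{\varepsilon m}{D\log m}\Big).$$

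**(a) Neurons.** Take $r$ blocks $J=1,\dots,r$, each consisting of $b$ neurons $u_{J,1},\dots,u_{J,b}$, and let $U=rb$. Divide each block into $b/r$ groups of $r$ consecutive neurons. Write $u_{I,[g]}\in\mathbb R^r$ for the outputs of group $g$ in block $I$.

There is one bucket $(I,g,J,l)$ for each group $(I,g)$ and each neuron $(J,l)$ with $I<J$. It has $t_B=(r-J)b\le U$. There are at most $U^2/r$ buckets. Since $\sum_J(J-1)(r-J)=\binom r3$, the left side of (3.2) is at least
$$\Big(1-\frac1r\Big)b^3\binom r3-3U^2\log m=\frac{U^3}6-O\Big(\frac{U^3}r+U^2\log m\Big).$$
So (3.2) holds for a multiple $b$ of $r$ with $U^3\le6K+O(m/r)$.

Let $(I^*,g^*,J^*,l^*)$ be the bucket of the current instance, and let $e_J=\mathbb 1\{J>J^*\}$. Let $C$ exceed $2\sum_j\lambda_j$ and every $\langle\theta_B,\lambda\rangle$ on the sample. If $l$ is the $j$th neuron of group $g$, define the control signal
$$c_{J,l}=\begin{cases}\lambda_j+2\sum_{j'<j}\lambda_{j'}-C(g-g^*)^2&J=I^*,\\-C(l-l^*)^2&J=J^*,\\0&J>J^*,\\-C&\text{otherwise.}\end{cases}$$
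Six tables compute $I^*,J^*,g^*,l^*,(g^*)^2,(l^*)^2$. All the controls of block $J$ are then affine combinations of $O(r)$ signals: the indicators of the four cases, and their products with the $\lambda_j$ and the table outputs. So the controls cost $O(r^2)$ neurons beyond the tables.

Let $A$ be large, $\tau_{J,l}=2^{(r-J)b+b-l-1}$ and $z_0=0$. Define, block by block,
$$
\begin{aligned}
\mu_{J,l}&=\sum_{I<J}\sum_g\langle\theta_{(I,g,J,l)},u_{I,[g]}\rangle,\\
u_{J,l}&=\Big[\mu_{J,l}+c_{J,l}+A^J(z_{J-1}-\tau_{J,l}e_J)-2\sum_{l'<l}u_{J,l'}\Big]_+,\\
z_J&=\mathbb 1\{J=J^*\}\sum_lu_{J,l}+e_J\Big(z_{J-1}-2A^{-J}\sum_lu_{J,l}\Big).
\end{aligned}
$$
Each $u_{J,l}$ is one neuron, and each $z_J$ costs $O(1)$ more. The network outputs $q-2z_r$.

Consider first the blocks $J\le J^*$. Here $z_{J-1}=e_J=0$, so the term involving $A$ vanishes.

- Blocks before $I^*$ output zero.
- In block $I^*$ we have $\mu_{J,l}=0$. Groups other than $g^*$ output zero. By induction on $j$, the $j$th neuron of group $g^*$ outputs $\lambda_j$.
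- For $I^*<J\le J^*$, induction gives $\mu_{J,l}=\langle\theta_{(I^*,g^*,J,l)},\lambda\rangle<C$. All these neurons output zero, except $u_{J^*,l^*}=z$.

Hence $z_{J^*}=z$. For $J>J^*$, the rescaled outputs $v_{J,l}=A^{-J}u_{J,l}$ satisfy
$$v_{J,l}=\Big[A^{-J}\mu_{J,l}+z_{J-1}-2\sum_{l'<l}v_{J,l'}-\tau_{J,l}\Big]_+,\qquad z_J=z_{J-1}-2\sum_lv_{J,l}.$$
Let $A\to\infty$ with the sample fixed. By induction on $J$, the values $A^{-I}u_{I,l}$ with $I<J$ stay bounded, so $A^{-J}\mu_{J,l}\to0$. The thresholds $\tau_{J,l}$ run through $2^{t_B-2},\dots,2^{-1}$. The limiting recursion is therefore (3.1), and $z_r\to\mathsf{saw}(z)$. The inequalities in (3.3) are strict, so some finite $A$ gives an interpolating network.

The number of neurons beyond the $U$ in the blocks is
$$|q|+O\big(r^2+U/\sqrt r+r\sqrt{r^3U}+\log(m\Delta)\big)=|q|+O(m^{11/36}+\log\Delta)=O(\varepsilon m^{1/3}).$$
Since $K\le m$, the cube of the total is at most $6K+O(\varepsilon m)$. ∎

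## 4 Counting the Labelings of Small Networks

We now show that no network of the same size stores appreciably more. We use two classical facts about real polynomials of degree at most $k$ in $P$ variables.

- Any $N\ge P$ of them have at most $2(2eNk/P)^P$ patterns of positive and nonpositive values ([War68], in the form of [AB99, Theorem 8.3]). Hence any $N\ge1$ of them have at most $(11Nk)^P$ patterns.
- The common zero set of any number of them has at most $k(2k-1)^{P-1}\le(2k)^P$ connected components [Mil64].

For neurons, it suffices to apply the counting argument of [GJ95] to one block at a time, in the manner of [BMM98, BHLM19].

**Lemma 4.1.** *For networks on $\mathbb R^d$ with at most $n$ neurons,*
$$\log\Pi(M)\le\tfrac16(n+d)^3+O\big((n+d)^{5/2}\log(2Mn)\big).$$

*Proof.* Every such network is obtained from the complete acyclic graph on $n$ neurons by setting some weights to zero. The first $j$ neurons have $P_j=j(j+1)/2+jd$ parameters. Process the neurons in blocks of $t=\lceil\sqrt{n+d}\rceil$.

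Fix the signs of all neurons before block $k$ on all $M$ points. On each point, the $i$th neuron of the block computes one of $2^{i-1}$ polynomials, selected by the signs of its predecessors in the block. So the signs in the block are determined by the signs of fewer than $M2^t$ polynomials, of degree at most $n$, in at most $P_{kt}$ variables. Therefore
$$\log\Pi(M)\le\sum_{k\le\lceil n/t\rceil}P_{kt}\,\big(t+\log(11Mn)\big).$$
The claim follows from $\sum_ktP_{kt}\le\sum_{j\le n+2t-2}P_j\le(n+2t+d)^3/6$. ∎

For edges, counting layer by layer loses a constant factor, because a sparse layer can contain almost as many neurons as edges. We count *paths* instead, of which there are only about $W^{D/2}$. The proof removes equations one class at a time, in the spirit of Khovanskii's method [Kho91].

**Lemma 4.2.** *For networks on $\mathbb R^d$ with at most $W$ edges and depth at most $D$, where $2\le D\le W$,*
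$$\log\Pi(M)\le\big(\tfrac12+O(\gamma)\big)WD\log W+O\big(W\log(MWd)\big),\qquad\gamma=\sqrt{\frac{\log D}{\log W}}.$$

*Proof.* Delete neurons with no path to the output, leaving at most $W+1$. By positive homogeneity, we can rescale each neuron so that its bias is in $\{-1,0,1\}$. There are $2^{O(W\log(Wd))}$ choices of graph and biases. Fix one, so that the parameter is the weight vector $\theta\in\mathbb R^W$.

*Ranking the neurons.* Let $\rho=W^\gamma\ge2$. Let $\pi(v)$ be the least of $1,\rho,\rho^2,\dots$ that exceeds the sum of $\pi$ over the neurons that are strict ancestors of $v$. If $\sigma(v)$ is the sum of $\pi$ over $v$ and its ancestors, then $\sigma(v)=1$ when no neuron feeds $v$, and otherwise $\sigma(v)\le(1+\rho)\sum_{u\to v}\sigma(u)$, summing over neurons $u$. So $\pi({\rm out})$ is at most $(1+\rho)^D$ times the number of paths of neurons ending at the output. The adjacency matrix has operator norm at most $\sqrt W$, so at most $\sqrt{W+1}\,W^{j/2}$ of these paths have $j$ edges. Hence
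$$\log(\rho\,\pi({\rm out}))\le\big(\tfrac12+O(\gamma)\big)D\log W+O(\log W).\tag{4.1}$$

*General position.* Fix $M$ points and take one copy of the network for each, all sharing $\theta$. Let $\mathcal V$ be the set of all copies of neurons. Add an offset $\delta_v$ to the bias of each $v\in\mathcal V$. A *pattern* on an ancestor-closed set $V\subseteq\mathcal V$ is a vector $s\in\{0,1\}^V$. Replacing the ReLU at each $u$ by multiplication by $s_u$ turns $g_v$ into a polynomial $p_v^s(\theta)$ of degree at most $D$. This polynomial depends on $s$ only at the strict ancestors of $v$. The *cell* of $s$ is the closed set on which $(2s_v-1)p_v^s\ge0$ for all $v\in V$.

Choose one $\theta$ for each labeling. Lower the output biases slightly, so that all these finitely many networks have nonzero outputs with the same labels. The labelings then persist on an open set of offsets.

If $W+1$ of the $p_v^s$ vanish together, then solving in topological order expresses their $W+1$ offsets as polynomials in $\theta$ and the other offsets. This confines $\delta$ to a null set. So we can fix offsets that preserve all the labelings and for which, for every $s$, at most $W$ of the $p_v^s$ vanish at any point.

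For $Z\subseteq V$, let $N(V,Z)$ count the patterns $s$ on $V$ whose cell contains a point where $p_v^s=0$ for all $v\in Z$. The number of labelings is at most $N(\mathcal V,\emptyset)$. Let $\overline Z$ denote $Z$ together with its ancestors, and put $F(Z)=N(\overline Z,Z)$.

*Passing to a face.* We claim that
$$N(V,Z)\le(2D)^W\sum_{Z\subseteq Z'\subseteq V,\ |Z'|\le W}F(Z').\tag{4.2}$$
Given a pattern $s$ counted on the left, choose a point of its cell at which the set $Z'\supseteq Z$ of vanishing polynomials is maximal. Then $|Z'|\le W$, and $s|_{\overline{Z'}}$ is counted by $F(Z')$. Let $\Gamma$ be the component of $\{p_v^s=0\text{ for all }v\in Z'\}$ containing this point.

By maximality, the inequalities for $v\notin Z'$ are strict wherever $\Gamma$ meets the cell. That intersection is thus both open and closed in $\Gamma$, so it is all of $\Gamma$. Consequently $Z'$, $s|_{\overline{Z'}}$ and $\Gamma$ determine $s$: take any point of $\Gamma$ and read off the remaining signs in topological order. Given $Z'$ and $s|_{\overline{Z'}}$, there are at most $(2D)^W$ choices of $\Gamma$. This proves (4.2).

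*Eliminating one rank.* Let $C_0=(4eD)^W$. We show by induction on $k$ that if $|Z|\le W$ and $\pi<\rho^k$ on $Z$, then
$$F(Z)\le C_0^k\,\rho^{kW}\prod_{v\in Z}\frac{\pi(v)}{\rho^k}.\tag{4.3}$$
For $k=0$ the set $Z$ is empty and $F(Z)=1$.

Now suppose $\pi\le\rho^k$ on $Z$. Let $Z_0$ and $V$ be the parts of $Z$ and $\overline Z$ on which $\pi<\rho^k$. The set $V$ contains all strict ancestors of elements of $Z$, so it is ancestor-closed and $F(Z)\le2^WN(V,Z_0)$. By (4.2) and the induction hypothesis,
$$F(Z)\le(4D)^WC_0^k\,\rho^{kW}\prod_{v\in Z_0}\frac{\pi(v)}{\rho^k}\prod_{v\in V\setminus Z_0}\Big(1+\frac{\pi(v)}{\rho^k}\Big).$$
Each element of $V\setminus Z_0$ is a strict ancestor of an element of $Z$. So the sum of $\pi$ over $V\setminus Z_0$ is at most $\sum_{v\in Z}\pi(v)\le W\rho^k$, and the last product is at most $e^W$. The product over $Z_0$ equals the same product over $Z$. Finally, $\rho^{k(W-|Z|)}\le\rho^{(k+1)(W-|Z|)}$. This gives (4.3) for $k+1$.

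*Conclusion.* Choose $k$ with $\rho^k=\rho\,\pi({\rm out})$. There are at most $(M(W+1)+1)^W$ sets $Z'$ in (4.2), so
$$\log N(\mathcal V,\emptyset)\le Wk\big(\log\rho+\log(4eD)\big)+O(W\log(MW)).$$
Since $\log(4eD)=O(\gamma)\log\rho$, the lemma follows from (4.1). ∎

**Corollary 4.3.** *For either rule and any $0\le K\le m$, the class $\mathcal F$ of all networks obeying the corresponding size bound of Theorem 3.1 satisfies $\log\Pi_{\mathcal F}(m^6)\le K+O(\varepsilon m)$.*

*Proof.* For neurons, apply Lemma 4.1, using $d\le\varepsilon m^{1/3}$ and $m^{5/6}\log m=O(\varepsilon m)$. For edges, we may take $D\le\sqrt m\le W\le m$, so that $\gamma=O(\varepsilon)$. The main term of Lemma 4.2 is at most $K+O(\varepsilon m)$. The other term is $O(W\log m)=O(m/D)=O(\varepsilon m)$. ∎

*Proof of Corollary 2.4.* Fix $\beta>0$. If $M$ is $1+\beta$ times the claimed dimension, Lemmas 4.1 and 4.2 give $\log\Pi(M)<M$ for large networks. If $m$ is $1-\beta$ times the claimed dimension, apply Theorem 3.1 with $q\equiv\frac12$ to each labeling of $m$ equally spaced collinear points. Here $\Delta\le m$ and $\varepsilon\to0$, so these points are shattered. ∎

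## 5 Generalization

The generalization bounds of [MS23] use the description length of the predictor, which is not available for real weights. We need a bound in terms of $\Pi$ that loses no constant factor. We obtain it from a large ghost sample, as in [Dev82]. The weight $w$ below plays the role of the proposal distributions in [MS23].

**Lemma 5.1.** *Let $\mathcal F$ be a class of networks with $\log\Pi_{\mathcal F}(m^6)\le\Lambda\le m^2$. Fix a measurable $w:\mathbb R^d\times\{0,1\}\to(0,2m]$. With probability at least $1-2/m$, every $f\in\mathcal F$ that interpolates $S$ satisfies*
$$\mathbb E\big[w(X,Y)\mathbb 1\{f(X)=Y\}\big]\ge2^{\frac1m\left(\sum_i\log w(x_i,y_i)-\Lambda-\log m\right)}-O(1/m).$$

*Proof.* Draw $M=m^6$ examples, and let $S$ be a uniformly random selection of $m$ of them without replacement. Write $w_f(x,y)=w(x,y)\mathbb 1\{f(x)=y\}$, and let $\overline w_f$ be its average over the $M$ examples.

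Condition on these examples. By Maclaurin's inequality, the expectation of $\prod_Sw_f$ is at most $\overline w_f^{\,m}$. The functions $w_f$ have at most $2^\Lambda$ distinct restrictions to the examples. Markov's inequality and a union bound show that, with probability at least $1-1/m$,
$$\prod_Sw_f\le m2^\Lambda\,\overline w_f^{\,m}\qquad\text{for all }f\in\mathcal F.$$
If $f$ interpolates $S$, the left side equals $\prod_Sw$.

The Rademacher bound and Massart's lemma [SB14, Chapter 26] give, with probability at least $1-1/m$ and for all $f$,
$$\overline w_f\le\mathbb Ew_f+O\Big(m\sqrt{(\Lambda+\log m)/M}\Big)=\mathbb Ew_f+O(1/m).$$
Taking $m$th roots completes the proof. ∎

We now place all minimizers in one class that does not depend on the sample. For a reference $q$, write $\mathrm{CE}(q)=\mathbb E[-\log q(Y|X)]$. The reference $q^\circ=1/m+(1-2/m)q$ has the same size. Its log loss is at most $\log m$, with mean at most $\mathrm{CE}(q)+O(1/m)$. By Hoeffding's inequality, with probability $1-O(1/m)$,
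$$K_S(q^\circ)\le m\,\mathrm{CE}(q)+O(m^{2/3}).$$
If also $\Delta(S)\le\Delta$, then by Theorem 3.1 and Corollary 4.3, minimizers exist and all lie in a fixed class with $\log\Pi(m^6)\le\Lambda$, where
$$\Lambda=m\big(\min\{1,\mathrm{CE}(q)\}+O(\varepsilon)\big).\tag{5.1}$$

**Agnostic Guarantee and Proof of Theorem 2.1.** Let $\alpha=L(h)$ and $q=\alpha+(1-2\alpha)h$, so that $\mathrm{CE}(q)=H(\alpha)$. Lemma 5.1 with $w\equiv1$ gives
$$1-L(f)\ge2^{-H(\alpha)-O(\varepsilon)}-O(1/m)\ge2^{-H(\alpha)}-O(\varepsilon).\qquad∎$$

**Posterior Sampling and Proof of Theorem 2.2.** Here $\mathrm{CE}(q)=H(Y|X)+\kappa$. We may assume $\kappa+\varepsilon\le\frac14$. For $t=\pm\sqrt{\kappa+\varepsilon}$, take
$$w(x,y)=\frac{1+t\varphi(x,y)}{\eta(y|x)+1/m}\in\big[\tfrac14,2m\big].$$
Write $a_f=\mathbb E\varphi(X,f(X))$ and $a=\mathbb E\varphi(X,Y)$. Averaging over $Y$ gives
$$\mathbb E\big[w(X,Y)\mathbb 1\{f(X)=Y\}\big]\le1+ta_f.$$
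Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, we also have
$$\mathbb E\log w(X,Y)\ge H(Y|X)+(ta-t^2)\log e-O(1/m).$$
By Hoeffding's inequality, the sample mean of $\log w$ is within $m^{-1/3}$ of its expectation with probability $1-O(1/m)$.

When we substitute these bounds and (5.1) into Lemma 5.1, the two terms $H(Y|X)$ cancel. This cancellation is why the constants in Sections 3 and 4 had to match. We obtain
$$1+ta_f\ge e^{ta-t^2-O(\kappa+\varepsilon)}-O(1/m)\ge1+ta-O(\kappa+\varepsilon).$$
Using both signs of $t$ gives $|a_f-a|\le O(\sqrt{\kappa+\varepsilon})$. ∎

**Limiting Behavior and Proof of Corollary 2.3.** Take $\Delta=2m^5$. For each fixed reference we have $\varepsilon\to0$, or $\limsup\varepsilon=O(1/D)$ when $D$ is fixed.

Next we make $\kappa$ small. Continuous functions are dense in $L^1$ of the law of $X$, and networks with one hidden layer approximate them uniformly on compact sets [LLPS93]. Clip the output to $[\beta,1-\beta]$ with one more layer. The resulting networks have bounded depth and approximate, in $L^1$, the function $\eta$ clipped to the same interval. The log loss is Lipschitz on this interval, and clipping $\eta$ costs $O(\beta)$ in divergence. So $\kappa$ can be made arbitrarily small, and Theorem 2.2 gives all the claims about $f$.

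For these references, Theorem 3.1 and the law of large numbers give the upper bounds on $n$ and $W$. For the lower bounds, fix $0<\beta<H(Y|X)$. Consider the networks for which $n^3/6$, respectively $\frac12WD\log m$, is at most $m(H(Y|X)-\beta)$. By Lemmas 4.1 and 4.2, we may take $\Lambda=m(H(Y|X)-\beta+o(1))$ for this class. Apply Lemma 5.1 with the weight above and $t=0$. With probability tending to one, an interpolator in the class would imply $1\ge2^{\beta-o(1)}-o(1)$, so there is none. ∎

## 6 Tightness and Discussion

In the setting of Corollary 2.3, the limiting error is exact. Overfitting is benign precisely when $\eta(X)\in\{0,\frac12,1\}$ almost surely, and otherwise it costs at most a factor of two. The convergence of $(X,f(X))$ to $(X,Y)$ against each fixed test is a form of the distributional generalization that Nakkiran and Bansal [NB20] observed in trained networks. Manoj and Srebro [MS23] suggested the analogous behavior for shortest programs when $\eta$ is computable.

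**Tightness of Minimality.** Our proofs use minimality only through Theorem 3.1. They apply to any interpolator within a factor $1+\beta$ of the smallest size, with $\varepsilon$ replaced by $\varepsilon+\beta$.

An arbitrary constant factor is not enough. Let $\mathcal D$ be as in Corollary 2.3 with $H(Y|X)>0$, so that the smallest interpolator has order $m^{1/3}$ neurons. Let $\mathcal D'$ have the same instances, always labeled opposite to the Bayes rule. Draw $\lceil2m/\beta\rceil$ examples from $\beta\mathcal D+(1-\beta)\mathcal D'$. With probability tending to one, at least $m$ of them come from $\mathcal D$, and we let $S$ be the first $m$ of those. The smallest interpolator of the larger sample also interpolates $S$, and it has $O((m/\beta)^{1/3})$ neurons. By Corollary 2.3 applied to the mixture, its error under $\mathcal D$ tends to $\beta L_{\mathsf{NN}}+(1-\beta)(1-L^\star)$. For small $\beta$ this is nearly the worst error that any classifier can have.

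**Edges Without a Depth Limit.** Our edge result requires $D=m^{o(1)}$. With no depth limit, the most economical known constructions have about $\sqrt m$ edges and bounded width [VYS22]. Their capacity depends on the best constant number of reflections that an edge can buy, which we have not determined. Lemma 5.1 still applies, so the missing ingredient is a matching pair of capacity bounds in that regime. We also leave open whether the error converges exactly to $L_{\mathsf{NN}}$ at a fixed depth.

**Different Activations and Weights.** When counting neurons, a leaky ReLU or an absolute value gives the same class of functions as the ReLU. Each is a linear combination of $[g]_+$ and $g$, and conversely, while $g$ is available through skip connections at no cost. The results for $\mathsf{MinNeurons}$ therefore hold for these activations too. Our networks use very large weights, which the two rules permit. Restricting the weights changes the rule and would require a new capacity calculation.

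**Summary.** The argument of [MS23] needs a measure of size under which noise can be memorized at full capacity. Programs and binary networks have this property because their size is a number of bits. Real-weight ReLU networks store far more bits than they have parameters, but for the two measures studied here they have the same property. As a result, the smallest interpolating network overfits exactly as much, in the limit, as the nearest neighbor rule.

## A Basic Network Operations

We collect the elementary tools used in Section 3. Two-level tables as in (ii) appear in [YSJ19], and projections as in (iv) in [VYS22].

**Lemma A.1.** *Fix a sample of at most $m$ instances with spread at most $\Delta$. Let $f$ be a signal and $e$ a $\{0,1\}$-valued signal.*

*(i) We can store $f$ in one neuron. From stored signals, $\mathbb 1\{f>0\}$ and $ef$ can be computed with $O(1)$ neurons and edges.*

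*(ii) If $\psi:\mathbb R\to\mathbb R$ is constant on each of $p$ intervals partitioning $\mathbb R$, then $\psi(f)$ can be computed from the stored $f$ with $O(\sqrt p)$ neurons, $O(p)$ edges and depth $O(1)$.*

*(iii) If $0\le f\le2^{t-1}$, then $\mathsf{saw}(f)$ can be computed with $t$ neurons. For any integer $a\ge1$, it can also be computed from the stored $f$ in depth $2\lceil t/a\rceil$ with $O(2^a\lceil t/a\rceil)$ edges.*

*(iv) Some affine $\xi$ maps the instances into $[0,m^3\Delta]$, with distinct instances at least $1$ apart.*

*Proof.* (i) The sample is finite, so for large $C$ the following identities hold on it:
$$f=[f+C]_+-C,\qquad\mathbb 1\{f>0\}=[Cf]_+-[Cf-1]_+,\qquad ef=[f+C(2e-1)]_+-Ce.$$

(ii) Let $k=\lceil\sqrt p\rceil$. Refine the partition to $k^2$ intervals, arranged in $k$ consecutive groups of $k$. Move the endpoints off the finitely many values of $f$ without changing $\psi(f)$. By thresholding, compute the indicators $e_1,\dots,e_k$ of the group containing $f$. If $\tau_{ij}$ is the $j$th endpoint of group $i$, then the $j$th endpoint of the current group is the signal $\sum_ie_i\tau_{ij}$. Comparing $f$ with these signals gives the indicators $e'_1,\dots,e'_k$ of its position within the group. Then $\psi(f)=\sum_je'_j\sum_ie_i\psi_{ij}$, where $\psi_{ij}$ is the value on interval $j$ of group $i$. This requires $k$ products as in (i).

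(iii) The first claim is (3.1). For the second, let $j\ge0$. On $[0,2^{j+a-1}]$, the map $z\mapsto\operatorname{dist}(z,2^j\mathbb Z)$ is continuous with $2^a$ linear pieces. It takes values in $[0,2^{j-1}]$ and preserves $\mathsf{saw}$. It is computed by $2^a$ neurons with one incoming edge each, followed by one neuron that combines them. Apply these maps for $j=a(\lceil t/a\rceil-1),\dots,a,0$.

(iv) Let $G$ be a standard Gaussian vector. For a nonzero difference $u$ of two instances, each of the events $|\langle G,u\rangle|\le\|u\|/m^2$ and $|\langle G,u\rangle|>m\|u\|$ has probability at most $m^{-2}$. There are fewer than $m^2/2$ pairs, so some $G$ avoids all these events. Shift and rescale $x\mapsto\langle G,x\rangle$ to obtain $\xi$. ∎
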